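# The Time Complexity of Optimal Risk for Shallow ReLU Networks of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work [22] proves that stochastic gradient descent (SGD) trains a shallow ReLU network of width $m$ to risk $\widetilde O(R^2/n)$ from $n$ examples, provided that a good network lies within distance $R$ of the initialization. However, only the statistical half of that argument holds at every width. The optimization half needs $m\gtrsim R^8$ and a bound on the displacement of each neuron. In this paper, we determine how much computation the optimal risk requires without these conditions. We give an algorithm that attains risk $\widetilde O(R^2/n)$ for every input distribution and every width. Its running time is nearly linear in $n$, plus a polynomial multiple of $\exp(\widetilde O(R^2/\sqrt m))$. We prove that this exponent is essentially necessary, unconditionally for methods using inexact gradients, and for all sample-efficient algorithms if subexponentially secure local pseudorandom generators exist. The algorithm does not linearize the network. It rests on a geometric fact: whenever many ReLU kinks pass near a Gaussian point, their normals are close to a low-dimensional subspace, with high probability.

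## 1 Introduction

Training a neural network is a nonconvex problem, and width is widely believed to make it easier. Most results supporting this belief give a width above which the network is almost linear in its parameters, so that gradient methods succeed. They say little about narrower networks.

The work [17] showed that polylogarithmic width suffices for data separable by the neural tangent kernel (NTK). Later work [20, 22, 26] organized the theory around *realizability*: some network within Euclidean distance $R$ of the initialization has small loss. For smooth activations, gradient descent (GD) then achieves risk $O(R^2/n)$ when $m\gtrsim R^4$ [26]. For ReLU, Liu and Lei [22] obtain risk $\widetilde O(R^2/n)$ with $\widetilde O(n)$ stochastic gradients. They require $m\gtrsim R^8$, and that each neuron of the reference network has moved by $O(R^{-2})$.

The Rademacher complexity bound in [22] needs neither condition. About $R^2$ examples therefore contain enough information at any width, and width is needed only for computation. This raises a question that concerns all algorithms: as a function of the width, how much time does it take to reach the optimal risk?

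We show that the answer is governed by the single quantity $R^2/\sqrt m$. Our results are the following.

1. We give an algorithm whose empirical risk is within a constant factor of the global minimum over the ball of radius $R$, up to an additive $1/n$. It runs in time $\widetilde O(nmdR^2)+d\cdot\mathrm{poly}(m,R,\log n)\exp(\widetilde O(R^2/\sqrt m))$. When $m\gtrsim R^2$, it returns a network of the given architecture within distance $O(R)$ of the initialization.
2. Under realizability, the output has population risk $\widetilde O(R^2/n)$, which is minimax optimal. The time is polynomial once $m$ exceeds $R^4$ by logarithmic factors.
3. We prove matching lower bounds. Methods based on inexact gradients need $\exp(\widetilde\Omega(R^2/\sqrt m))$ of them. Under a cryptographic assumption, every learner with polynomially many examples needs time $\exp((R^2/\sqrt m)^{1-o(1)})$. The lower bounds also cover softplus, so the exponent $4$ in [26] cannot be improved by any efficient algorithm.
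4. We show that the polynomial-time regime extends beyond kernel behavior. It contains distributions that our algorithm learns from $\widetilde O(R^2)$ examples, while SGD on any given kernel needs nearly $R^4$ steps.

Section 2 discusses earlier work and Section 3 fixes the setting. The results are stated in Section 4, summarized in Section 5 and proved in Appendix A.

## 2 Related Work

**Optimization analysis.** Analyses based on the NTK [16] compare the network with its linearization. For ReLU networks and NTK margin $\gamma$, this gives width of order $\gamma^{-8}$ [6, 17, 22]. Width $\widetilde O(\gamma^{-2})$ is possible with other scalings or step sizes [23, 27]. These two results assume an NTK margin, and Section 4.4 shows that realizability at radius $R$ does not provide a margin of order $1/R$. The work [3] goes beyond linearization through a quadratic model with a smooth activation. Conditional gradient methods [13] reduce training to maximization over single neurons, a subproblem that is hard in the worst case [2]. We solve this subproblem around a Gaussian point.

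**Generalization analysis.** Complexity bounds in terms of the distance from initialization, with at most logarithmic explicit dependence on the width, appear in [7, 21]. The work [22] combines the bound of [21] with the fast rates of [25]. We follow the same route.

**Computational complexity.** Norm-bounded shallow networks can be learned in time exponential in a power of the norm [14], and worst-case lower bounds for training appear in [15]. Hardness of improper learning follows from local pseudorandom generators [9], including for depth-three networks with smoothed parameters [8]. These results do not relate the running time to the width and the distance from a random initialization. Our lower bounds adapt the encoding of [9] and the statistical query argument of [12] to that setting.

## 3 Problem Setup

Let $S=\{(\mathbf x_i,y_i)\}_{i=1}^n$, with $n\ge3$, be drawn i.i.d. from a distribution $\rho$ on $\mathbb R^d\times\{-1,1\}$. We consider the network

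$$\Phi(\mathbf W;\mathbf x)=\sum_{j=1}^m a_j\sigma(\mathbf w_j^\top\mathbf x),\qquad \sigma(a)=a_+=\max\{a,0\},\tag{3.1}$$

in which only $\mathbf W=(\mathbf w_1,\dots,\mathbf w_m)\in\mathbb R^{md}$ is trained.

**Definition 1** (Initialization)**.** The width $m$ is even. For $j\le m/2$, the vectors $\mathbf w_{1,j}\sim N(0,I_d)$ are independent of each other and of $S$. We set $\mathbf w_{1,j+m/2}=\mathbf w_{1,j}$ and $a_j=-a_{j+m/2}=1/\sqrt m$.

Write $\mathcal B(R)=\{\mathbf W:\|\mathbf W-\mathbf W_1\|_2\le R\}$. For a predictor $f$, define

$$F_S(f)=\frac1n\sum_{i=1}^n\ell(y_if(\mathbf x_i)),\qquad F(f)=\mathbb E[\ell(yf(\mathbf x))].$$

We abbreviate $F_S(\Phi(\mathbf W;\cdot))$ to $F_S(\mathbf W)$. The next assumption is in force throughout.

**Assumption 1.** Inputs satisfy $\|\mathbf x\|_2=1$, and $\ell(a)=\log(1+e^{-a})$.

Consequently $\Phi(\mathbf W_1;\cdot)=0$ and $|\Phi(\mathbf W;\mathbf x)|\le\|\mathbf W-\mathbf W_1\|_2$. The loss satisfies

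$$0\le\ell''\le|\ell'|\le\ell,\qquad \ell(a+b)\le e^{|b|}\ell(a).\tag{3.2}$$

**Assumption 2** (Realizability)**.** Some $\mathbf W^*\in\mathcal B(R)$ satisfies $F_S(\mathbf W^*)\le1/n$.

This is the Euclidean part of Assumption 3 in [22], with $R=g(1/n)$ in its notation. The reference model may depend on both $\mathbf W_1$ and $S$. Our hard instances satisfy a stronger condition.

**Definition 2** (Realizable distribution)**.** A distribution $\rho$ is $(m,R,\lambda)$-realizable if, with probability at least $1-e^{-\lambda}$ over $\mathbf W_1$, some $\mathbf W^*\in\mathcal B(R)$ satisfies $y\Phi(\mathbf W^*;\mathbf x)\ge\lambda$ almost surely.

For $\lambda\ge\log(n/\delta)$, this implies Assumption 2 with probability at least $1-\delta$. Given $R\ge1$ and $\delta\in(0,1)$, put

$$\Lambda=\log\frac{nmR}{\delta},\qquad \kappa=1+\frac{\Lambda R^2}{\sqrt m}.$$

The symbol $C$ denotes an absolute constant, and $\widetilde O,\widetilde\Omega$ hide logarithmic factors. Our running times count real arithmetic operations, comparisons, elementary functions and uniform random draws.

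## 4 Main Results

The algorithm has three levels. The first optimizes one neuron over a ball. The second combines the neurons to maximize the average margin on a batch. The third uses the second inside a conditional gradient method. For absolute constants $C_1,C_2\ge1$ chosen in the proofs, the parameters are

$$M=\lceil C_1R^2\Lambda\rceil,\qquad L=8\log(2mM),\qquad \epsilon=(C_2\kappa)^{-1/2},\qquad K=L/\epsilon^2.\tag{4.1}$$

### 4.1 Optimization Analysis

We begin with the property of the initialization on which the algorithm depends. Fix unit vectors $\mathbf x_1,\dots,\mathbf x_M$, a shift $\mathbf u_0\in\mathbb R^d$ and $s>0$. The inputs whose kinks pass near $\mathbf w+\mathbf u_0$ are indexed by

$$J=\{i\in[M]:|(\mathbf w+\mathbf u_0)^\top\mathbf x_i|\le s\}.\tag{4.2}$$

We fit a subspace to these inputs by adaptive sampling [10]. Start from $V_0=\{0\}$ and put

$$r_l=\frac1{Ms}\sum_{i\in J}\operatorname{dist}(\mathbf x_i,V_l).\tag{4.3}$$

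Draw $i\in J$ with probability proportional to $\operatorname{dist}(\mathbf x_i,V_l)$, and set $V_{l+1}=V_l+\mathbb R\mathbf x_i$. Stop at the first index $k$ with $r_k\le L$. Necessarily $k\le M$.

**Lemma 1.** *If $\mathbf w\sim N(0,I_d)$, then $\prod_{l<k}r_l\le e^{2K}$ with probability at least $1-2e^{-K}$. On this event, $k\le K$.*

The product bounds the size of a grid on $V_k$ that resolves the nearby kinks. Searching that grid gives the next result.

**Proposition 2** (One neuron)**.** *Let $h(\mathbf z)=\frac1M\sum_{i=1}^Mc_i\sigma(\mathbf z^\top\mathbf x_i)$ with $c_i\in\{-1,1\}$, and let $\tau>0$. Given $\mathbf w$, a randomized procedure running in time $d(mM)^{O(\kappa\log(2\kappa))}$ returns $\mathbf v$ with $\|\mathbf v\|_2\le4\tau$ and possibly raises a flag. It satisfies*

$$\max_{\|\mathbf u\|_2\le\tau}h(\mathbf w+\mathbf u)-h(\mathbf w+\mathbf v)\le\begin{cases}\epsilon\tau&\text{always},\\12L\epsilon^2\tau^2&\text{if no flag is raised.}\end{cases}\tag{4.4}$$

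*For fixed $h$ and $\mathbf w\sim N(0,I_d)$, the flag has probability at most $2(2M+1)^{1/\epsilon^2}e^{-K}$.*

For a batch $I=(i_1,\dots,i_M)\in[n]^M$, define the average margin

$$H_I(\mathbf W)=\frac1M\sum_{l=1}^My_{i_l}\Phi(\mathbf W;\mathbf x_{i_l}).$$

The batches met during training depend on $\mathbf W_1$, so we need a guarantee for all batches at once.

**Proposition 3** (All batches)**.** *Fix $S$. There is a map $I\mapsto\mathbf W(I)\in\mathcal B(9R)$, computable from $\mathbf W_1$ and a random seed in time $d(mM)^{O(\kappa\log(2\kappa))}$, with the following property. With probability at least $1-\delta$ over $\mathbf W_1$ and the seed,*

$$H_I(\mathbf W(I))\ge\max_{\mathbf W\in\mathcal B(R)}H_I(\mathbf W)-\frac1{16}\qquad\text{for all }I\in[n]^M.\tag{4.5}$$

**Definition 3** (Training algorithm)**.** Let $\eta=1/(2592R^2)$, $T=\lceil2\log(12n)/\eta\rceil$ and $f_1=\Phi(\mathbf W_1;\cdot)$. For $t=1,\dots,T$, draw a batch $I_t$ of $M$ independent indices with probabilities $q_{t,i}\propto|\ell'(y_if_t(\mathbf x_i))|$, and set

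$$f_{t+1}=(1-\eta)f_t+\eta\,\Phi(\mathbf W(I_t);\cdot).$$

Thus $f_{T+1}$ is a convex combination of networks. If $m<324R^2$, return $\hat f=f_{T+1}$.

Otherwise, form $\widehat{\mathbf W}$ by copying each neuron $j$, independently, from a network drawn according to the weights of this combination. Accept if $\widehat{\mathbf W}\in\mathcal B(18R)$ and $F_S(\widehat{\mathbf W})\le12F_S(f_{T+1})$. Make at most $\lceil\log_2(1/\delta)\rceil$ attempts, take $\widehat{\mathbf W}=\mathbf W_1$ if all fail, and return $\hat f=\Phi(\widehat{\mathbf W};\cdot)$.

**Theorem 4** (Global optimization)**.** *For every fixed sample $S$, every even $m$ and every $R\ge1$, the algorithm runs in time*

$$O(nmdR^2\Lambda)+d\,(mR\Lambda)^{O(\kappa\log(2\kappa))}.\tag{4.6}$$

*With probability at least $1-3\delta$ over $\mathbf W_1$ and its internal randomness,*

$$F_S(\hat f)\le16\min_{\mathbf W\in\mathcal B(R)}F_S(\mathbf W)+\frac1n.\tag{4.7}$$

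*If $m\ge324R^2$, then $\hat f$ is a single network (3.1) with parameters in $\mathcal B(18R)$.*

**Remark 1.** The first bound in (4.4) is a standard covering estimate. Summed over the neurons, it gives error of order $\epsilon R$, and hence time $\exp(\widetilde O(R^2))$ whatever the width. The second bound sums to $\widetilde O(\epsilon^2R^2/\sqrt m)$, which produces (4.6). Linearization gives a quadratic error only for neurons with few nearby kinks. Lemma 1 extends it to neurons with many nearby kinks.

### 4.2 Generalization Analysis

The following bound is a form of [21, Theorem 1], as used in [22]. We include a short proof based on the dyadic peeling of [21].

**Lemma 5.** *For every $R>0$, every symmetric $\mathbf W_1$, all unit vectors $\mathbf x_1,\dots,\mathbf x_N$ and independent random signs $\xi_i$,*

$$\mathbb E_\xi\sup_{\mathbf W\in\mathcal B(R)}\Big|\frac1N\sum_{i=1}^N\xi_i\Phi(\mathbf W;\mathbf x_i)\Big|\le5R\sqrt{\frac{\log_2(2m)}N}.$$

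**Theorem 6** (Risk bound)**.** *For every distribution $\rho$, with probability at least $1-4\delta$,*

$$F(\hat f)\le32\min_{\mathbf W\in\mathcal B(R)}F_S(\mathbf W)+\frac{CR^2\Lambda^4}n.\tag{4.8}$$

Combining (4.6) and (4.8) gives the main upper bound.

**Corollary 7** (Risk bound under realizability)**.** *Suppose Assumption 2 holds with probability at least $1-\delta$. Then $F(\hat f)=\widetilde O(R^2/n)$ with probability at least $1-5\delta$, and the running time is*

$$\widetilde O(nmdR^2)+d\cdot\mathrm{poly}(m,R,\Lambda)\exp\big(\widetilde O(R^2/\sqrt m)\big).$$

*If $m\ge R^4\Lambda^2$, the second term is $d\cdot\mathrm{poly}(m)$.*

**Remark 2.** The rate is minimax optimal up to logarithmic factors. Let $\lambda\ge\log(mR)$, $m\ge48\lambda$ and $d=\lfloor R^2/(64\lambda^2)\rfloor\ge2$. Given labels $\mathbf y\in\{-1,1\}^d$ for the standard basis, move neuron $j$ by $8\lambda a_j\mathbf y$. The result lies in $\mathcal B(R)$.

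Every pair of neurons contributes nonnegatively to the margin of the $i$-th basis vector. It contributes at least $8\lambda/m$ if its $i$-th initial coordinate is nonnegative. By Hoeffding's inequality, there are at least $m/8$ such pairs for every $i$, except with probability $de^{-m/16}\le e^{-\lambda}$. Every labeling is therefore realizable, and the lower bound of [11] gives risk $\Omega(\min\{1,d/n\})$.

### 4.3 Lower Bounds

We first bound the number of gradient computations, using the statistical query model [18].

**Definition 4** (Inexact gradient)**.** A query is a map $\psi$ from examples to the unit ball of a Euclidean space of any dimension. An answer of accuracy $e^{-\lambda}$ is any vector within distance $e^{-\lambda}$ of $\mathbb E_\rho[\psi]$.

The loss gradient of (3.1), at any parameter and any width, is such a query.

**Theorem 8** (Gradient complexity)**.** *There is an absolute constant $C$ with the following property. Let $\lambda\ge\max\{1,\log(mR)\}$, $m\ge C\lambda^2$ and $R^2\ge C\lambda^9\sqrt m$. Suppose an algorithm receives only answers of accuracy $e^{-\lambda}$. Suppose also that it achieves classification error at most $1/4$, with probability at least $2/3$, on every $(m,R,\lambda)$-realizable distribution with $d\le R^2$. Then its worst-case number of queries is at least*

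$$\exp\Big(\frac{R^2}{C\lambda^9\sqrt m}\Big).$$

Algorithms that inspect individual examples, including ours, lie outside this model. To cover them, we use local pseudorandom generators. For a predicate $P:\{-1,1\}^k\to\{-1,1\}$ and a secret $\mathbf s\in\{-1,1\}^N$, a *planted constraint* is a uniformly random tuple $(i_1,\dots,i_k)$ of distinct indices in $[N]$, with label $P(s_{i_1},\dots,s_{i_k})$.

**Assumption 3** (Local pseudorandom generators)**.**

(i) For every $a>1$ there are $k$ and $P$ with the following property. No probabilistic polynomial-time algorithm distinguishes, with advantage above $1/3$, between $N^a$ independent planted constraints with a common uniform secret and $N^a$ random tuples with uniform labels.

(ii) For every $a>1$ and $\zeta\in(0,1)$, there are $k$ and $P$ for which the same holds against time $\exp(N^{1-\zeta})$.

Part (i) is the main assumption of [9]. Part (ii) is its subexponential version, and assumptions of this strength are studied in [1].

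**Theorem 9** (Time complexity)**.** *Fix $\theta\in(0,4)$ and $c>0$, and let $m=2\lceil R^\theta\rceil$ and $\lambda=\log^2R$. Consider a learner that receives at most $R^c$ examples from any $(m,R,\lambda)$-realizable distribution with $d\le R^2$. Suppose it returns an arbitrary classifier of error at most $1/4$ with probability at least $2/3$. Include one evaluation of the classifier in its running time.*

*Under Assumption 3(i), this time is not polynomial in $R$. Under Assumption 3(ii), it is not $O(\exp((R^2/\sqrt m)^{1-\zeta}))$ for any $\zeta\in(0,1)$.*

**Remark 3.** Corollary 7 supplies such a learner with $n=R^3$. Under Assumption 3(ii), the time needed for optimal risk at width $m\asymp R^\theta$ is therefore

$$\exp\big(R^{\,2-\theta/2+o(1)}\big)\quad\text{for }0<\theta<4,\qquad \mathrm{poly}(R)\quad\text{for }\theta>4.$$

The proofs of Theorems 8 and 9 use only $\sup_a|\sigma(a)-a_+|\le1$, so they also apply to softplus and GELU. For these activations GD succeeds when $m\gtrsim R^4$ [26]. Under Assumption 3(i), its width exponent is thus optimal among all efficient algorithms.

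### 4.4 NTK Separability

One might expect that the ball $\mathcal B(R)$ behaves like a kernel class of comparable norm as soon as it becomes tractable. This is false for every kernel.

**Theorem 10.** *For every $\zeta>0$ there are $d$ and $\theta>4$ such that the following holds for all large $R$, with $m=2\lceil R^\theta\rceil$ and $\lambda=\log^2R$. Let $\phi$ be any measurable, possibly random, map from the unit sphere into the unit ball of a separable Hilbert space. Then some $(m,R,\lambda)$-realizable distribution $\rho$ satisfies*

$$\mathbb E_\phi\big\|\mathbb E_\rho[y\phi(\mathbf x)]\big\|^2\le R^{-4+\zeta}.$$

**Remark 4.** The margin of $\phi$ is at most $\|\mathbb E_\rho[y\phi(\mathbf x)]\|$. For $\phi=\nabla\Phi(\mathbf W_1;\cdot)$, the NTK bound $1/(n\gamma^2)$ is therefore nearly $R^4/n$ or worse. Corollary 7 gives $\widetilde O(R^2/n)$ in polynomial time.

The gap also affects the kernel algorithm itself. Run logistic SGD on the features $\phi$ from zero, with step size at most one. Since $a|\ell'(a)|\le1/2$, each step increases the squared norm by at most two. By Jensen's inequality, the expected risk after $T$ steps is at least $\log2-\sqrt T R^{-2+\zeta/2}$. Separations from fixed features are known in other settings [4, 5]. This one holds inside the ball that Theorem 4 optimizes in polynomial time.

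| Work | Method | Activation | Width | Risk | Cost |
|---|---|---|---|---|---|
| [26] | GD | smooth | $m\gtrsim R^4$ | $O(R^2/n)$ | polynomial |
| [22] | SGD | ReLU | $m\gtrsim R^8$ | $\widetilde O(R^2/n)$ | $\widetilde O(nmd)$ |
| Cor. 7 | Def. 3 | ReLU | any | $\widetilde O(R^2/n)$ | $\mathrm{poly}\cdot\exp(\widetilde O(R^2/\sqrt m))$ |
| Thm. 8 | inexact gradients | ReLU, softplus | $R^\theta$, $0<\theta<4$ | error $1/4$ | at least $\exp(\widetilde\Omega(R^2/\sqrt m))$ |
| Thm. 9 | any sample-efficient | ReLU, softplus | $R^\theta$, $0<\theta<4$ | error $1/4$ | at least $\exp((R^2/\sqrt m)^{1-o(1)})$ |

Table 1: Results under realizability at radius $R$. The bound of [26] is in expectation. The bound of [22] also restricts each neuron of the reference model. The last row uses Assumption 3(ii).

## 5 Conclusion

For shallow ReLU networks realizable at distance $R$ from a Gaussian initialization, the optimal risk is $R^2/n$ up to logarithmic factors. The width determines the time needed to reach it, whose logarithm is essentially $R^2/\sqrt m$. The upper bound is unconditional and competes with the whole ball. The lower bound is unconditional for inexact gradient methods and rests on a cryptographic assumption for general algorithms. Appendix B lists the questions that remain.

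## A Proofs

The proofs follow the order of Section 4. The proof of Theorem 4 uses Lemma 5, which is proved independently in Section A.2.

Sections A.1 and A.2 both use the scales

$$\mathcal T=\{2^lR/\sqrt m:\ l=0,1,\dots,\lceil\log_2\sqrt m\rceil\},\qquad|\mathcal T|\le\log_2(2m)\le m.$$

For $\mathbf W\in\mathcal B(R)$, let $\tau_j$ be the smallest element of $\mathcal T$ that is at least $\|\mathbf w_j-\mathbf w_{1,j}\|_2$. Then $\tau_j\le\max\{R/\sqrt m,\,2\|\mathbf w_j-\mathbf w_{1,j}\|_2\}$, so

$$\sum_{j=1}^m\tau_j^2\le5R^2.\tag{A.1}$$

### A.1 Proofs on Optimization

*Proof of Lemma 1.* Continue the sampling past the stopping index, keeping $V_{l+1}=V_l$ whenever $r_l=0$. Put $\Pi_p=\prod_{l<p}r_l$, with $\Pi_0=1$.

Let $\operatorname{Vol}(i_1,\dots,i_p)$ be the square root of the Gram determinant of $\mathbf x_{i_1},\dots,\mathbf x_{i_p}$. It equals the product of the distances from each vector to the span of its predecessors. Given $\mathbf w$, a sequence in $J^p$ of positive volume is therefore drawn with probability $\operatorname{Vol}(i_1,\dots,i_p)/((Ms)^p\Pi_p)$. On all other outcomes $\Pi_p=0$. Hence

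$$\mathbb E[\Pi_p]=(Ms)^{-p}\sum_{i_1,\dots,i_p\in[M]}\operatorname{Vol}(i_1,\dots,i_p)\,\mathbb P(i_1,\dots,i_p\in J).$$

If the volume is positive, the Gaussian vector $(\mathbf w^\top\mathbf x_{i_l})_{l\le p}$ has density at most $(2\pi)^{-p/2}/\operatorname{Vol}(i_1,\dots,i_p)$. The event in the display confines it to a fixed cube of side $2s$, so its probability is at most $s^p/\operatorname{Vol}(i_1,\dots,i_p)$. The volumes cancel, as in the Kac–Rice formula, and $\mathbb E[\Pi_p]\le1$.

At the stopping index, $\Pi_k\ge L^k\ge4^k$. Thus

$$\Pi_k^{1/2}\le2^{-k}\Pi_k\le\sum_{p\ge0}2^{-p}\Pi_p,$$

and the right-hand side has expectation at most $2$. Markov's inequality gives $\mathbb P(\Pi_k>e^{2K})\le2e^{-K}$. Finally, $L>e^2$, so $L^k\le e^{2K}$ implies $k\le K$. □

*Proof of Proposition 2.*

**Step 1: A sparse net.** For vectors $\mathbf z_1,\dots,\mathbf z_M$ of norm at most one, let $\mathcal C(\mathbf z_1,\dots,\mathbf z_M)$ consist of $\epsilon\tau$ times all sums of $\lfloor\epsilon^{-2}\rfloor$ terms from $\{0,\pm\mathbf z_1,\dots,\pm\mathbf z_M\}$. It has at most $(2M+1)^{1/\epsilon^2}$ elements. For every $\|\mathbf u\|_2\le\tau$, it contains a vector $\mathbf v$ with

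$$\|\mathbf u-\mathbf v\|_2\le\tau,\qquad\max_i|(\mathbf u-\mathbf v)^\top\mathbf z_i|\le\epsilon\tau.\tag{A.2}$$

This is the classical perceptron argument. Start at $\mathbf v=0$. While some $i$ violates the second inequality, add $\pm\epsilon\tau\mathbf z_i$ with the sign of $(\mathbf u-\mathbf v)^\top\mathbf z_i$. Each step lowers $\|\mathbf u-\mathbf v\|_2^2$ by at least $\epsilon^2\tau^2$, so there are at most $\epsilon^{-2}$ steps.

**Step 2: The procedure.** Put $s=4\epsilon\tau$. For each $\mathbf u_0\in\mathcal C(\mathbf x_1,\dots,\mathbf x_M)$, add $\mathbf u_0$ to a list of candidates and run the sampling (4.2)–(4.3). If $\prod_{l<k}r_l>e^{2K}$, raise the flag and pass to the next $\mathbf u_0$. Otherwise $k\le K$, and we define

$$\mathbf g=\frac1M\sum_{i\notin J}c_i\,\mathbb I_{[(\mathbf w+\mathbf u_0)^\top\mathbf x_i>0]}\,\mathbf x_i,\qquad V=V_k+\mathbb R\mathbf g.$$

For $l<k$, let $\mathbf e_l$ be a unit vector in $V_{l+1}$ orthogonal to $V_l$. Let $\mathbf e_k$ be a unit vector in $V$ orthogonal to $V_k$, or zero if $V=V_k$. Let $\hat{\mathbf x}_i$ be the normalized projection of $\mathbf x_i$ onto $V^\perp$, or zero if that projection vanishes. Choose the spacings

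$$\Delta_l=\epsilon^3\tau/r_l\quad(l<k),\qquad\Delta_k=\epsilon\tau.$$

Add to the list all vectors

$$\sum_{l=0}^kb_l\mathbf e_l+\mathbf v',\qquad b_l\in\Delta_l\mathbb Z\cap[-2\tau,2\tau],\quad\mathbf v'\in\mathcal C(\hat{\mathbf x}_1,\dots,\hat{\mathbf x}_M).\tag{A.3}$$

At the end, return a maximizer of $h(\mathbf w+\cdot)$ among the candidates of norm at most $4\tau$.

For each $\mathbf u_0$, the number of coefficient vectors in (A.3) is at most

$$(1+4/\epsilon)\prod_{l<k}(1+4r_l/\epsilon^3)\le(5/\epsilon^3)^{K+1}e^{2K}.$$

The whole list thus has size $\exp(O(K\log(2/\epsilon)))=(mM)^{O(\kappa\log(2\kappa))}$. Each candidate costs $d\cdot\mathrm{poly}(M)$ operations, which gives the running time. The shifts $\mathbf u_0$ do not depend on $\mathbf w$, so Lemma 1 and a union bound give the probability of the flag.

**Step 3: Accuracy.** Fix $\|\mathbf u\|_2\le\tau$ and choose $\mathbf u_0$ for it by (A.2). Then $\|\mathbf u_0\|_2\le2\tau$ and $h(\mathbf w+\mathbf u_0)\ge h(\mathbf w+\mathbf u)-\epsilon\tau$. This proves the first bound in (4.4).

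Suppose no flag is raised, and consider the candidates (A.3) generated by this $\mathbf u_0$. Round $\mathbf e_l^\top\mathbf u$ to a multiple $b_l$ of $\Delta_l$, upward if $\mathbf e_l^\top\mathbf g\ge0$ and downward otherwise. Since $\Delta_l\le\tau$, we have $|b_l|\le2\tau$. Choose $\mathbf v'\in V^\perp$ by applying (A.2) to the projection of $\mathbf u$ onto $V^\perp$ and the vectors $\hat{\mathbf x}_i$.

Call the resulting candidate $\mathbf v$. Since $\mathbf g\in V$, the direction of rounding ensures that $\mathbf g^\top(\mathbf v-\mathbf u)\ge0$. Since $|\mathbf e_l^\top\mathbf x_i|\le\operatorname{dist}(\mathbf x_i,V_l)$, every $i$ satisfies

$$|(\mathbf v-\mathbf u)^\top\mathbf x_i|\le\sum_{l<k}\Delta_l\operatorname{dist}(\mathbf x_i,V_l)+2\epsilon\tau\operatorname{dist}(\mathbf x_i,V_k).\tag{A.4}$$

We have $\sum_{l<k}\Delta_l\le K\epsilon^3\tau/L=\epsilon\tau$. It follows that $\|\mathbf v-\mathbf u\|_2\le2\epsilon\tau+\tau$, so $\|\mathbf v\|_2\le4\tau$. It also follows that (A.4) is at most $3\epsilon\tau$, so $|(\mathbf v-\mathbf u_0)^\top\mathbf x_i|\le s$.

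For $i\notin J$, the preactivations at $\mathbf w+\mathbf u_0$, $\mathbf w+\mathbf u$ and $\mathbf w+\mathbf v$ therefore have the same sign. Using (4.3), (A.4) and $r_k\le L$, we obtain

$$\begin{aligned}h(\mathbf w+\mathbf u)-h(\mathbf w+\mathbf v)&\le\mathbf g^\top(\mathbf u-\mathbf v)+\frac1M\sum_{i\in J}|(\mathbf v-\mathbf u)^\top\mathbf x_i|\\&\le s\Big(\sum_{l<k}\Delta_lr_l+2\epsilon\tau r_k\Big)\\&\le4\epsilon\tau\,(K\epsilon^3\tau+2L\epsilon\tau)=12L\epsilon^2\tau^2.\end{aligned}$$

This proves the second bound. □

*Proof of Proposition 3.*

**Step 1: The map.** Write $H_I(\mathbf W)=m^{-1/2}\sum_jh_j(\mathbf w_j)$, where $h_j$ has the form in Proposition 2 with $c_l=\operatorname{sign}(a_j)y_{i_l}$. For each $j\in[m]$ and $\tau\in\mathcal T$, apply that proposition to $(h_j,\mathbf w_{1,j},\tau)$, obtaining $\mathbf v_{j,\tau}$.

The seed contains $M$ independent uniform variables for each $j$, each $\tau$ and each position in the enumeration of the shifts $\mathbf u_0$. These variables drive the adaptive sampling. The seed is drawn once and used for every batch.

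Choose $(\tau_j)\in\mathcal T^m$ to maximize $\sum_jh_j(\mathbf w_{1,j}+\mathbf v_{j,\tau_j})$ subject to $\sum_j\tau_j^2\le5R^2$. In units of $R^2/m$, the costs are integers and the budget is $5m$. Dynamic programming solves this problem in time $O(m^2|\mathcal T|)$. Let $\mathbf W(I)$ have neurons $\mathbf w_{1,j}+\mathbf v_{j,\tau_j}$. Then $\|\mathbf W(I)-\mathbf W_1\|_2^2\le80R^2$.

**Step 2: Few neurons raise flags.** Fix $I$. Call the pair $(j,j+m/2)$ bad if either member raises a flag at some scale. Distinct pairs are bad independently, each with probability at most

$$p=4|\mathcal T|(2M+1)^{1/\epsilon^2}e^{-K}.$$

Since $e^{K/2}=(2mM)^{4/\epsilon^2}$, we have $mp/2\le e^{-K/2}$. For $b=\lceil2M\Lambda/K\rceil$, the probability of at least $b$ bad pairs is at most $(mp/2)^b\le e^{-M\Lambda}\le(\delta/n)^M$.

Take a union bound over the $n^M$ batches. With probability at least $1-\delta$, every batch has at most $b-1$ bad pairs. It then has at most $4M\Lambda/K=4M\Lambda\epsilon^2/L$ neurons in bad pairs.

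**Step 3: Summing the errors.** Fix $I$ and $\mathbf W\in\mathcal B(R)$. The scales of $\mathbf W$ are feasible in Step 1 by (A.1). Apply the first bound of (4.4) to neurons in bad pairs and the second to all others. By the Cauchy–Schwarz inequality,

$$\begin{aligned}H_I(\mathbf W)-H_I(\mathbf W(I))&\le\frac1{\sqrt m}\Big(12L\epsilon^2\sum_j\tau_j^2+\epsilon\sum_{j\text{ bad}}\tau_j\Big)\\&\le\frac{\epsilon^2}{\sqrt m}\Big(60LR^2+R\sqrt{20M\Lambda/L}\Big).\end{aligned}$$

Once $C_1$ is fixed, $L=O(\Lambda)$ and $M=O(R^2\Lambda)$. The last expression is then at most $C\epsilon^2\Lambda R^2/\sqrt m\le C/C_2$. We choose $C_2$ to make it at most $1/16$. □

*Proof of Theorem 4.* Let $\mathbf W^*$ minimize $F_S$ on $\mathcal B(R)$. Write $F^*=F_S(\mathbf W^*)$ and $F_t=F_S(f_t)$.

**Step 1: Sampling error.** Put $\bar H_t(\mathbf W)=\sum_iq_{t,i}y_i\Phi(\mathbf W;\mathbf x_i)$. Condition on $\mathbf W_1$, the seed and the earlier batches. Symmetrization, Lemma 5 and McDiarmid's inequality give, with probability at least $1-\delta/T$,

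$$\sup_{\mathbf W\in\mathcal B(9R)}|H_{I_t}(\mathbf W)-\bar H_t(\mathbf W)|\le90R\sqrt{\frac{\log_2(2m)}M}+18R\sqrt{\frac{\log(T/\delta)}{2M}}.$$

Since $\log(T/\delta)=O(\Lambda)$, we can choose $C_1$ to make this at most $1/32$. Together with (4.5), this shows that, with probability at least $1-2\delta$,

$$\bar H_t(\mathbf W(I_t))\ge\bar H_t(\mathbf W^*)-\frac18\qquad\text{for all }t\le T.\tag{A.5}$$

**Step 2: One-step progress.** In round $t$, each margin changes by some $b$ with $|b|\le18R\eta\le1/2$ and $b^2\le\eta/8$. Taylor's theorem and (3.2) give $\ell(a+b)\le\ell(a)+\ell'(a)b+b^2\ell(a)$.

Write $\ell_i'=\ell'(y_if_t(\mathbf x_i))$ and $Q_t=\frac1n\sum_i|\ell_i'|\le F_t$. Then

$$\begin{aligned}F_{t+1}&\le F_t+\frac\eta n\sum_i\ell_i'y_i\big(\Phi(\mathbf W^*;\mathbf x_i)-f_t(\mathbf x_i)\big)+\eta Q_t\big(\bar H_t(\mathbf W^*)-\bar H_t(\mathbf W(I_t))\big)+\frac\eta8F_t\\&\le\Big(1-\frac{3\eta}4\Big)F_t+\eta F^*.\end{aligned}$$

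The second line uses the convexity of $\ell$ and (A.5). Iterating from $F_1=\log2$ yields $F_{T+1}\le\frac43F^*+\frac1{12n}$. This proves (4.7) when $m<324R^2$.

**Step 3: Rounding to one network.** Suppose $m\ge324R^2$. We use a neuron-wise version of Maurey's sampling argument. All networks in the combination lie in $\mathcal B(9R)$, so $\mathbb E\|\widehat{\mathbf W}-\mathbf W_1\|_2^2\le81R^2$.

For fixed $\mathbf x$, the difference $Z=\Phi(\widehat{\mathbf W};\mathbf x)-f_{T+1}(\mathbf x)$ is a sum of independent centered variables $Z_j$. They satisfy $|Z_j|\le18R/\sqrt m\le1$ and $\sum_j\mathbb EZ_j^2\le81R^2/m\le1/4$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb Ee^{|Z|}\le2e^{1/4}<3$. By (3.2), $\mathbb EF_S(\widehat{\mathbf W})\le3F_{T+1}$.

By Markov's inequality, each of the two acceptance conditions fails with probability at most $1/4$. Some attempt is therefore accepted with probability at least $1-\delta$, and (4.7) follows.

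**Step 4: Running time.** There are $O(R^2\Lambda)$ rounds. Each takes $O(nmd)$ operations to update the predictions on $S$, $O(n+M\log n)$ to draw the batch, and one call to Proposition 3. Each rounding attempt takes $O(nmd+mT)$ operations. Summing gives (4.6). □

### A.2 Proofs on Generalization

*Proof of Lemma 5.* For $j\in[m]$ and $\tau\in\mathcal T$, put

$$G_{j,\tau}=\frac1\tau\sup_{\|\mathbf u\|_2\le\tau}\Big|\sum_{i=1}^N\xi_i\big(\sigma((\mathbf w_{1,j}+\mathbf u)^\top\mathbf x_i)-\sigma(\mathbf w_{1,j}^\top\mathbf x_i)\big)\Big|.$$

We use the contraction inequality [19, Theorem 4.12] in the following form. If the maps $\varphi_i$ are $1$-Lipschitz and vanish at zero, then $\mathbb E\sup_{\mathbf t}|\sum_i\xi_i\varphi_i(t_i)|^2\le4\,\mathbb E\sup_{\mathbf t}|\sum_i\xi_it_i|^2$ over any bounded set of vectors $\mathbf t$. Hence $\mathbb EG_{j,\tau}^2\le4\,\mathbb E\|\sum_i\xi_i\mathbf x_i\|_2^2=4N$.

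Since $\Phi(\mathbf W_1;\cdot)=0$, every $\mathbf W\in\mathcal B(R)$ satisfies, by (A.1),

$$\Big|\sum_i\xi_i\Phi(\mathbf W;\mathbf x_i)\Big|\le\frac1{\sqrt m}\sum_j\tau_jG_{j,\tau_j}\le R\Big(\frac5m\sum_j\sum_{\tau\in\mathcal T}G_{j,\tau}^2\Big)^{1/2}.$$

The right-hand side does not depend on $\mathbf W$, and its expectation is at most $R\sqrt{20|\mathcal T|N}$. □

*Proof of Theorem 6.* We use the following consequence of [25, Theorem 1]. Consider a nonnegative $1$-smooth loss bounded by $b$ on a fixed class, and let $\mathfrak R_n$ be the largest Rademacher complexity of that class on $n$ points. With probability at least $1-\delta$, every $f$ in the class satisfies

$$F(f)\le2F_S(f)+C\Big(\mathfrak R_n^2\log^3n+\frac{b\log(2/\delta)}n\Big).$$

Condition on $\mathbf W_1$, which is independent of $S$. Apply this bound to the convex hull of $\{\Phi(\mathbf W;\cdot):\mathbf W\in\mathcal B(18R)\}$, which contains $\hat f$. We may take $b=1+18R$. Passing to the convex hull preserves Rademacher complexity, so Lemma 5 gives $\mathfrak R_n^2\le CR^2\Lambda/n$. Combining with (4.7) proves (4.8). □

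### A.3 Proofs on Lower Bounds

Encode a tuple $(i_1,\dots,i_k)$ by the unit vector $\mathbf x\in\mathbb R^{k\times N}$ that has entry $k^{-1/2}$ at each position $(l,i_l)$ and zeros elsewhere. Let $\rho_{P,\mathbf s}$ be the law of an encoded planted constraint.

We will use the identity

$$(-1)^z=\sum_{i=-1}^{k-1}\beta_i(z-i)_+\qquad(z=0,1,\dots,k),\tag{A.6}$$

where $\beta_{-1}=1$, $\beta_0=-3$ and $\beta_i=4(-1)^{i+1}$ for $i\ge1$. The right-hand side equals $1$ at zero and then has slopes $-2,2,-2,\dots$, which proves it. Note that $\sum_i|\beta_i|=4k$.

**Lemma 11.** *Let $\sup_a|\sigma(a)-a_+|\le1$ and $\lambda\ge\max\{1,\log(mR)\}$. Put $U=4k$ if $P$ is the parity predicate and $U=2^k$ otherwise. Suppose*

$$m\ge16U^2,\qquad R^2\ge288\,U^3k^3\lambda^2N\sqrt m.$$

*Then $d=kN\le R^2$, and $\rho_{P,\mathbf s}$ is $(m,R,\lambda)$-realizable for every $\mathbf s$.*

*Proof.* The bound on $d$ is immediate. We first show that, on the support of $\rho_{P,\mathbf s}$,

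$$y=\sum_{u=1}^Uc_u(\mathbf p_u^\top\mathbf x)_+,\qquad c_u\in\{-1,1\},\quad\|\mathbf p_u\|_2^2\le4k^2N.\tag{A.7}$$

For a general predicate and $\mathbf b\in\{-1,1\}^k$, let $\mathbf p_{\mathbf b}$ have entry $\sqrt k\,(b_ls_t-(k-1)/k)$ at position $(l,t)$. Then $\mathbf p_{\mathbf b}^\top\mathbf x=\sum_lb_ls_{i_l}-(k-1)$. This equals $1$ if $(s_{i_l})_l=\mathbf b$ and is negative otherwise, so the signs $P(\mathbf b)$ give (A.7).

For parity, let $z$ count the indices $l$ with $s_{i_l}=-1$. The vector with entries $\sqrt k\,(\mathbb I_{[s_t=-1]}-i/k)$ has inner product $z-i$ with $\mathbf x$. Taking $|\beta_i|$ copies of it and using (A.6) gives (A.7). In both cases all entries are at most $2\sqrt k$ in absolute value.

Every coordinate of $\mathbf W_1$ is at most $\sqrt{6\lambda}$ in absolute value, except with probability $mde^{-3\lambda}\le e^{-\lambda}$. On this event, $|\mathbf w_{1,j}^\top\mathbf x|\le G:=\sqrt{6k\lambda}$ on the support. Put

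$$r=\lceil\sqrt m\rceil\le2\sqrt m,\qquad\alpha=\lambda+U(G+2)\le6U\sqrt k\,\lambda.$$

For each $u$, select $r$ unused neurons of output sign $c_u$ and add $\alpha\mathbf p_u$ to each of them. There are enough neurons because $Ur\le m/2$. Call the result $\mathbf W^*$.

Since $|(a+b)_+-a_+-b_+|\le|a|$, the activation of each selected neuron changes by $\alpha(\mathbf p_u^\top\mathbf x)_+$ up to an error of at most $G+2$. Since $\Phi(\mathbf W_1;\cdot)=0$, we conclude that

$$y\Phi(\mathbf W^*;\mathbf x)\ge\frac r{\sqrt m}\big(\alpha-U(G+2)\big)\ge\lambda,\qquad\|\mathbf W^*-\mathbf W_1\|_2^2\le Ur\alpha^2\cdot4k^2N\le R^2.$$

This proves realizability. □

*Proof of Theorem 8.* Let $P$ be parity, and put

$$k=\lceil\lambda\rceil+1\le3\lambda,\qquad N=\Big\lfloor\frac{R^2}{288(4k)^3k^3\lambda^2\sqrt m}\Big\rfloor,\qquad p=\frac N{e^2k}.$$

For $C$ large enough, $p\ge2R^2/(C\lambda^9\sqrt m)\ge2$ and Lemma 11 applies.

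Write a query as $\psi(\mathbf x,y)=\psi_0(\mathbf x)+y\psi_1(\mathbf x)$, where $\|\psi_1\|_2\le1$. The law of $\mathbf x$ does not depend on $\mathbf s$. The expectation of the query is $\mathbb E\psi_0+Q(\mathbf s)$, with

$$Q(\mathbf s)=\binom Nk^{-1}\sum_{A\subseteq[N],\,|A|=k}\bar\psi_A\prod_{i\in A}s_i.$$

Here $\bar\psi_A$ is the average of $\psi_1$ over the orderings of $A$. For uniform $\mathbf s$, orthogonality gives $\mathbb E\|Q\|_2^2\le\binom Nk^{-1}\le(k/N)^k$.

Hypercontractivity [24, Theorem 9.21] states that $\|g\|_{L^p}\le(p-1)^{k/2}\|g\|_{L^2}$ for $p\ge2$ and every polynomial $g$ of degree at most $k$ on the Boolean cube. Apply it to each coordinate of $Q$, and use Minkowski's inequality in $L^{p/2}$. This gives

$$(\mathbb E\|Q\|_2^p)^{1/p}\le(pk/N)^{k/2}=e^{-k}\le e^{-\lambda-1}.$$

By Markov's inequality, $\mathbb P(\|Q(\mathbf s)\|_2>e^{-\lambda})\le e^{-p}$.

Fix the random choices of an algorithm making at most $q$ queries, and answer each query with $\mathbb E\psi_0$. The queries and the final classifier $\hat y$ are then independent of $\mathbf s$. Regard $y\hat y(\mathbf x)$ as one more query. Except with probability $(q+1)e^{-p}$ over $\mathbf s$, all answers are valid and the classification error is at least $(1-e^{-\lambda})/2>1/4$.

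Success with probability $2/3$ for every $\mathbf s$ therefore requires $(q+1)e^{-p}\ge2/3$. Since $p\ge2$, this implies $q\ge e^{p/2}$. □

*Proof of Theorem 9.* Fix $\zeta\in(0,1)$, taking $\zeta=1/2$ for the first claim. Given $N$, put $R=\lceil N^{(1+\zeta)/(2-\theta/2)}\rceil$, so that $R^2/\sqrt m\asymp N^{1+\zeta}$. Choose an integer $a>1$ with $R^c+N\le N^a$ for large $N$.

Take $k$ and $P$ from Assumption 3 for this $a$, using the parameter $\zeta^2/2$ in part (ii). Since $k$ is constant and $\lambda=O(\log^2N)$, Lemma 11 applies for all large $N$.

Given $N^a$ labeled tuples, run the learner on the first $\lfloor R^c\rfloor$ encoded examples and test its classifier on $N$ further examples. Accept if at most a $3/8$ fraction is misclassified. Reject if the learner or its classifier exceeds the time bound.

By Hoeffding's inequality, this test accepts planted constraints with probability at least $2/3-o(1)$ and uniform labels with probability $o(1)$. Its advantage exceeds $1/3$ for large $N$.

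A polynomial-time learner would give a polynomial-time test, contradicting Assumption 3(i). A learner with time $O(\exp((R^2/\sqrt m)^{1-\zeta}))$ would give a test with time $\exp(O(N^{1-\zeta^2}))\le\exp(N^{1-\zeta^2/2})$, contradicting Assumption 3(ii). The reduction uses the learner as a black box, so it applies in whichever model of computation the assumption is made. □

### A.4 Proofs on NTK Separability

*Proof of Theorem 10.* Fix an integer $k\ge2$ with $1/k-4k/(k+5)<-4+\zeta$. Let $d=k+2$ and $\theta=4+2/k^2$, and put

$$\tau=R^{-2/(k+5)},\qquad r=\Big\lfloor\frac{R^2}{32k\tau^2}\Big\rfloor,\qquad\nu=\frac{(k+3)\lambda\sqrt m}r=R^{1/k^2+o(1)}\tau^2.$$

For large $R$, we have $k\nu\le\tau\le1$.

For $(\mathbf v,b)\in[0,1]^k\times[0,1]$, define $\rho_{\mathbf v,b}$ as follows. Draw $\mathbf t$ uniformly from $[0,1]^k$ and, independently, $z\sim\mathrm{Bin}(k,1/2)$. Set

$$\tilde{\mathbf x}=(\mathbf v^\top\mathbf t+b+\nu z,\ \mathbf t,\ 1),\qquad\mathbf x=\tilde{\mathbf x}/\|\tilde{\mathbf x}\|_2,\qquad y=(-1)^z.$$

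The first coordinate of $\tilde{\mathbf x}$ lies in $[0,k+2]$, and $\|\tilde{\mathbf x}\|_2\le k+3$.

**Step 1: Every $\rho_{\mathbf v,b}$ is realizable.** For $-1\le i\le k$, let $\mathbf p_i=(1,-\mathbf v,-b-\nu i)$. Then $\mathbf p_i^\top\tilde{\mathbf x}=\nu(z-i)$ and $\|\mathbf p_i-\mathbf p_0\|_2\le\tau$.

The number of pairs initialized within distance $\tau$ of $\mathbf p_0$ is binomial. Its mean is at least $c_km\tau^{k+2}\ge c_kR^2\tau^{-3}$, where $c_k>0$ depends only on $k$. Since $4kr\le R^2\tau^{-2}$, Chernoff's bound shows that, for large $R$, there are at least $4kr$ such pairs with probability at least $1-e^{-\lambda}$.

For each $-1\le i\le k-1$, take $|\beta_i|r$ unused pairs among them. In each, move the member of output sign $\operatorname{sign}(\beta_i)$ to $\mathbf p_i$. Move its partner to $\mathbf p_k$, where it outputs zero on the support. The other pairs still cancel, so (A.6) gives

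$$y\Phi(\mathbf W^*;\mathbf x)=\frac{r\nu}{\sqrt m\,\|\tilde{\mathbf x}\|_2}\ge\lambda,\qquad\|\mathbf W^*-\mathbf W_1\|_2^2\le8kr(2\tau)^2\le R^2.$$

**Step 2: Averaging over $(\mathbf v,b)$.** Let $f(a,\mathbf t)=\phi\big((a,\mathbf t,1)/\|(a,\mathbf t,1)\|_2\big)$ on $[0,k+2]\times[0,1]^k$, and $f=0$ elsewhere. Then $\|f\|_{L^2}^2\le k+2$. For all $(\mathbf v,b)\in\mathbb R^{k+1}$, put

$$\Psi(\mathbf v,b)=2^{-k}\sum_{z=0}^k(-1)^z\binom kz\int f(\mathbf v^\top\mathbf t+b+\nu z,\mathbf t)\,d\mathbf t.$$

On the unit cube, $\Psi(\mathbf v,b)=\mathbb E_{\rho_{\mathbf v,b}}[y\phi(\mathbf x)]$. Let $\mathcal Ff$ denote the Fourier transform of $f$. As in the Fourier slice theorem, the transform of $\Psi$ in the variable $b$ is

$$\Big(\frac{1-e^{\mathrm i\nu\omega}}2\Big)^k\,\mathcal Ff(\omega,-\omega\mathbf v).$$

The first factor has squared modulus $|\sin(\nu\omega/2)|^{2k}\le|\nu\omega|^k$. Plancherel's identity and the substitution $\mathbf v\mapsto-\omega\mathbf v$ give

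$$\iint\|\Psi\|^2\,db\,d\mathbf v\le\frac{\nu^k}{2\pi}\iint|\omega|^k\|\mathcal Ff(\omega,-\omega\mathbf v)\|^2\,d\mathbf v\,d\omega=(2\pi\nu)^k\|f\|_{L^2}^2.$$

Take the expectation over $\phi$. Since the unit cube has volume one, some $(\mathbf v,b)$ in it satisfies

$$\mathbb E_\phi\|\Psi(\mathbf v,b)\|^2\le(k+2)(2\pi\nu)^k=R^{1/k-4k/(k+5)+o(1)}\le R^{-4+\zeta}$$

for all large $R$. □

## B Future Directions

Our algorithm searches over candidate positions of each neuron, and its polynomial overhead is large. Where the conditions of [22] hold, SGD remains cheaper. It would be useful to know whether a simple variant of SGD, for instance one that occasionally perturbs and reselects neurons, attains the optimal risk near width $R^4$.

For $m\ll R^2$ we return an average of networks, and we have not determined the cost of returning a single one. Theorem 9 concerns polynomially many examples, so the trade-off between time and much larger samples is also left open. Finally, Proposition 3 uses the fact that the average margin is a sum over neurons. An analogue for deep networks would need a substitute for this decomposition.
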